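# A Sharp Threshold for the Necessity of Randomization in Partial Update LMS Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Random selection of coefficients makes the partial update LMS algorithm converge for every bounded, persistently exciting input, whereas several deterministic rules are known to fail. This paper determines when randomization can be avoided. The setting is noise-free identification of $N$ coefficients from real array data whose correlation matrix, averaged over any $K$ consecutive snapshots, has its eigenvalues in $[\alpha,\beta]$. A deterministic algorithm may inspect each snapshot in full and use unlimited computation and storage, but it may retain only about $N/P$ linear measurements and $O(N)$ further bits from each snapshot. For a fixed integer $P\ge2$, the answer changes at the eigenvalue spread $\beta/\alpha=(\sqrt P+1)/(\sqrt P-1)$. Below this value, a sequential algorithm converges with time constant $O(K\log K)$. Above it, for large $N$ and $K\ge N^2$, every such deterministic algorithm has an input on which its coefficient vector stays nearly orthogonal to the true one for $e^{cN}$ iterations. Random selection has time constant $O(K\log K)$ at every fixed spread.**

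***Index Terms*—Deterministic algorithms, eigenvalue spread, lower bounds, max partial update, partial update LMS algorithms, persistence of excitation, random updates, sequential algorithm.**

## I. Introduction

The least mean-squares (LMS) algorithm rewrites all $N$ coefficients of an adaptive filter at every iteration. Partial update algorithms lower this cost by rewriting only $N/P$ of them. The Sequential LMS algorithm (S-LMS) visits $P$ fixed subsets in turn [9]. The max partial update [1], [8], selective block [7], and set-membership [20] algorithms choose the subset from the data.

Godavarti and Hero [13] exhibited nonstationary signals on which the sequential, max, and set-membership algorithms fail. They proposed the Stochastic Partial Update LMS algorithm (SPU-LMS), which draws the subset at random, and proved that it converges under the same excitation condition as LMS. They left open the analysis of the sequential and data dependent rules for nonstationary signals.

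Their examples concern particular rules. They do not exclude a better deterministic rule, perhaps one that studies the past and changes its schedule when progress stops. It is also unclear whether failure requires badly conditioned signals. We therefore ask for which signals randomization is necessary, when all deterministic algorithms with the same budget per iteration are allowed to compete.

Related lower bounds concern other resources or other data. Limits on the number of bits per independent sample are studied in [2], and limits on total memory in linear regression in [5], [15], and [17]. Those bounds apply to randomized algorithms as well and do not separate them from deterministic ones. Failure of the signed regressor algorithm under persistent excitation is shown in [16]. The closest precedent for our argument is in communication complexity, where the forbidden intersection theorem of Frankl and Rödl [11] gives lower bounds for exact classical protocols [4]. Here the hard input must also satisfy an excitation condition with optimal constants.

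The contributions, all for real, noise-free array data, are as follows. Put

$$\kappa_P=\frac{\sqrt P+1}{\sqrt P-1}.$$

- If the eigenvalue spread is below $\kappa_P$, then S-LMS converges exponentially for nonstationary signals, provided that each subset is held for one excitation window.
- If the spread is above $\kappa_P$, $N$ is large, and the window length is at least $N^2$, then every deterministic algorithm that retains $N/P$ linear measurements and $O(N)$ bits of each snapshot can be stalled for $e^{cN}$ iterations. Data dependent selection and memory do not move the threshold.
- For windows of length $N^2$, the optimal deterministic time above the threshold is $e^{\Theta(N)}$, whereas SPU-LMS needs $O(N^2\log N)$ iterations.

The second statement is the main result. Its proof rests on an estimate for hyperplane sections of exponentially small sets. Typical projections of high-dimensional distributions were studied in [6], random sections of sets in [14], and densities of exact projections in [15]. We need a pointwise lower bound far into the tails, with exponentially small failure probability, and obtain it by a Brownian motion argument. Two auxiliary steps are in the spirit of the measure decompositions of [10] and the weak regularity lemma of [12].

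Section II treats the sequential and stochastic algorithms. Section III defines the general deterministic class and proves the lower bound, with the lemmas proved in the Appendices. Section IV gives consequences, examples, and the limits of the model. Section V concludes.

## II. Sequential and Stochastic PU-LMS Algorithms

Let $X_k\in\mathbb R^N$ be the input snapshot and $W_k$ the coefficient vector. Define

$$d_k=W_{\rm opt}^TX_k,\qquad e_k=d_k-W_k^TX_k,\qquad V_k=W_k-W_{\rm opt}.$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|Y\|_q=(E|Y|^q)^{1/q}$ for a random variable $Y$.

A signal belongs to the class $\mathcal S(\alpha,\beta,K)$, where $0<\alpha\le\beta$, if for every $k\ge0$

$$|X_k|^2\le2\beta N,\qquad \alpha I\preceq\frac1K\sum_{i=k}^{k+K-1}X_iX_i^T\preceq\beta I. \tag{1}$$

This is the persistence of excitation condition of [13, Th. 4] with explicit constants. We call $\kappa=\beta/\alpha$ the *spread*.

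In this section, $P\ge2$ is an integer dividing $N$. Partition the indices into $P$ equal subsets, with coordinate projections $\mathcal I_1,\ldots,\mathcal I_P$. The update is

$$W_{k+1}=W_k+\mu e_kI_kX_k. \tag{2}$$

In SPU-LMS, the $I_k$ are drawn independently and uniformly from these projections. In *held S-LMS*, $\mathcal I_1$ is used for $K$ iterations, then $\mathcal I_2$ for $K$ iterations, and so on cyclically.

### A. Analysis: Deterministic Signals

*Theorem 1:* For SPU-LMS, let $g=\alpha$. For held S-LMS, assume $\kappa<\kappa_P$ and let

$$g=\tfrac12\left[(\beta+\alpha)-\sqrt P(\beta-\alpha)\right]>0.$$

Put $\Lambda=\lceil\log_2(PK)\rceil$ and $\mu=g/(8\Lambda\beta^2P^2K)$. Then, for every signal in $\mathcal S(\alpha,\beta,K)$ and every $j\ge0$,

$$E|V_{jPK}|^2\le\left(1-\frac{g^2}{8\Lambda\beta^2P^2}\right)^j|V_0|^2,$$

where the expectation is over the schedule.

*Proof:* It suffices to treat the first $PK$ iterations. Let $\mathbf X$ and $\mathbf Y$ have rows $X_k^T$ and $(I_kX_k)^T$. Then $\|\mathbf X\|^2\le\beta PK$. The same bound holds for $\mathbf Y$, since $\mathbf Y^T\mathbf Y\preceq\sum_p\mathcal I_p\mathbf X^T\mathbf X\mathcal I_p$.

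Let $\mathbf T$ be the strictly lower triangular part of $\mathbf X\mathbf Y^T$. Repeated bisection writes $\mathbf T$ as a sum of $\Lambda$ matrices, each consisting of submatrices of $\mathbf X\mathbf Y^T$ with disjoint rows and columns. With $x=\mu\beta PK$, this gives $\mu\|\mathbf T\|\le\Lambda x\le1/2$.

The vector $a$ with entries $X_k^TV_k$ satisfies

$$a=\mathbf XV_0-\mu\mathbf Ta,\qquad V_{PK}=V_0-\mu\mathbf Y^Ta.$$

Hence $|a|\le2|\mathbf XV_0|$, and

$$|V_{PK}|^2\le|V_0|^2-2\mu V_0^T\mathbf Y^T\mathbf XV_0+8\Lambda x^2|V_0|^2.$$

For SPU-LMS, $E[\mathbf Y^T\mathbf X]=\mathbf X^T\mathbf X/P\succeq KgI$. For held S-LMS, (1) gives

$$\frac1K\mathbf Y^T\mathbf X=\frac{\beta+\alpha}2I+\sum_p\mathcal I_pD_p,\qquad\|D_p\|\le\frac{\beta-\alpha}2.$$

The terms of the sum have orthogonal ranges, so its norm is at most $\sqrt P(\beta-\alpha)/2$. Thus $V_0^T\mathbf Y^T\mathbf XV_0\ge Kg|V_0|^2$. Since $8\Lambda x^2=\mu Kg$, the contraction factor is $1-\mu Kg$ in both cases. ■

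*Remark 1:* The statement for SPU-LMS is a quantitative form of [13, Th. 4]. For S-LMS, holding the subsets matters. If they change at every iteration, a signal that cycles through the coordinate vectors can always avoid the current subset, even with $\kappa=1$.

## III. General Deterministic Algorithms

A *deterministic $(M,L)$ algorithm* keeps one record for each iteration. At iteration $k$, it does the following.

1. It computes a label $\ell_k\in\{1,\ldots,L\}$ from the earlier records and the whole of $(X_k,d_k)$. For fixed earlier records, the label is a Borel function of $(X_k,d_k)$.
2. The earlier records, $d_k$, and $\ell_k$ determine an orthogonal projection $\Pi_k$ of rank at most $M$.
3. It stores the record $(\ell_k,d_k,\Pi_kX_k)$ with infinite precision.

The vector $W_k$ is an arbitrary function of the records before time $k$. All rules may depend on $N,K,\alpha$, and $\beta$.

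For example, consider (2) with any choice of $N/P$ coordinates based on the current data and earlier records. The label is the chosen subset, and $\Pi_k$ projects onto the span of $W_k$ and the chosen coordinate vectors. This is an $(N/P+1,2^N)$ algorithm.

*Theorem 2:* Fix real numbers $P>1$, $\kappa>\kappa_P$, $\rho>0$, and $0<\eta<1$. There are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, $K\ge N^2$, and $\beta/\alpha=\kappa$. For every deterministic $(M,L)$ algorithm with

$$M\le N/P+\sqrt N,\qquad L\le e^{\rho N},$$

there are $W_{\rm opt}\ne0$ and a signal in $\mathcal S(\alpha,\beta,K)$ such that

$$|W_k^TW_{\rm opt}|\le\eta|W_k||W_{\rm opt}|\qquad\text{for all }k\le e^{cN}. \tag{3}$$

In particular, $|V_k|^2\ge(1-\eta^2)|W_{\rm opt}|^2$ throughout this period.

The proof first generates the records, with $d_k=1$ and without reference to $W_{\rm opt}$. It then shows that most vectors $W_{\rm opt}$ can explain these records by a signal satisfying (1).

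We may enlarge every projection to rank $M=\lfloor N/P+\sqrt N\rfloor$. Put

$$n=N-M,\qquad\delta=\sqrt{M/N},$$

so that $\delta\to P^{-1/2}$. Fix $0<\epsilon\le1/100$. Below, $C_0$ depends only on $P$, while $C$ and $c$ may depend on all fixed parameters. They may change from line to line, and $N$ and $n$ are always sufficiently large. Standard Gaussian measure on $\mathbb R^n$ is denoted by $\gamma_n$.

### A. Analysis: Snapshots With the Same Record

Call a Borel probability density $p$ on $\mathbb R^n$ *$r$-regular* if $p\le e^{rn}$, $p$ vanishes outside the shell $\big||\xi|^2/n-1\big|\le\epsilon$, and

$$\int e^{\theta^T\xi}p(\xi)\,d\xi\le2e^{|\theta|^2/2}\qquad\text{for all }\theta. \tag{4}$$

The first lemma finds such a density, after a shift and a change of scale, inside any set that is not too small.

*Lemma 1:* Fix $r>0$ and $0<s_0\le1$, and put $s_1=s_0(1-\epsilon)^{\lceil8r/\epsilon^2\rceil}$. Let $A\subset\mathbb R^n$ be a bounded Borel set with $\gamma_n(A)\ge e^{-rn}$. There are a point $y$ in the closed convex hull of $A$, a scale $s\in[s_1,s_0]$, and an $r$-regular density $p$ such that $y+\sqrt s\,\xi\in A$ whenever $p(\xi)>0$.

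*Proof:* See Appendix I.

The next lemma is the main estimate. It says that almost every hyperplane meets a regular density, even at distance $c\sqrt n$ from the origin.

*Lemma 2:* There are $C_1\ge1$ and $c_1>0$, depending only on $\epsilon$ and $r$, such that the following holds for every $r$-regular $p$. Give the pairs $(u,t)$ with $|u|=1$ and $|t|\le c_1\sqrt n$ the product of uniform probability and Lebesgue measure. Outside a Borel set of measure at most $e^{-c_1n}$, the restriction of $p$ to the hyperplane $u^T\xi=t$ has positive finite mass, and under the normalized restriction

$$E(\theta^T\xi)^2\le70\epsilon t^2+C_1\qquad\text{for all unit }\theta\perp u. \tag{5}$$

*Proof:* See Appendix II.

From now on, set

$$r=\frac{2(\rho+1)}{1-1/P},\qquad s_0=\frac{\epsilon}{C_1}.$$

Fix the earlier records and put $d_k=1$. The algorithm is then a labeling of $\mathbb R^N$ with one projection for each label. Call this a *rule*.

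A *cloud* $(y,s,Q,p)$ for a rule consists of a center with $|y|^2\le2N$, a scale $s\in[s_1,s_0]$, an orthogonal projection $Q$ of rank $n$, and an $r$-regular density $p$ on the range of $Q$. Its points are the vectors $y+\sqrt s\,\xi$ with $p(\xi)>0$. They are required to have squared norm at most $2N$ and to produce one and the same record.

*Lemma 3:* For every rule, there are finitely many clouds $(y_j,s_j,Q_j,p_j)$, a random index $j$, and a vector $G\sim\mathcal N(0,I)$ on the same probability space, such that

$$E\big(\theta^T(G-y_j)\big)^2\le6s_0\qquad\text{for all unit }\theta.$$

*Proof:* See Appendix I.

### B. Analysis: Correlation Matrix at One Iteration

Let $w\sim\mathcal N(0,I/N)$ be a candidate for $W_{\rm opt}$. To explain the response $d_k=1$, a snapshot must be moved onto the hyperplane $w^TX=1$ in a direction that the record does not reveal. The shortest such move is along $Qw$. The next lemma bounds the resulting spread.

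*Lemma 4:* Let $G\sim\mathcal N(0,I)$. Let $Q$ be a random orthogonal projection of rank $n$ that takes finitely many values and depends on $G$ in any way. For fixed $w$, put

$$\widehat X=G+(1-w^TG)\frac{Qw}{1-\delta^2}.$$

Outside a set of $w$ of probability at most $e^{-cN}$, the eigenvalues of $E[\widehat X\widehat X^T]$ lie in

$$\left[\frac1{1+\delta}-C_0\sqrt\epsilon,\ \ \frac1{1-\delta}+C_0\sqrt\epsilon\right]. \tag{6}$$

*Proof:* See Appendix III.

The ratio $(1+\delta)/(1-\delta)$ tends to $\kappa_P$, which explains the threshold. The vector $\widehat X$ need not have the right record. Lemma 2 repairs this at a small cost.

*Lemma 5:* Fix a rule and the clouds of Lemma 3. Outside an exceptional set of $w$ of probability at most $e^{-cN}$, there are a set of *admissible* indices and a random vector $X$ with these properties.

1. The index $j$ is admissible with probability at least $1-e^{-cN}$.
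2. If $j$ is admissible, then $X$ is a point of cloud $j$ and $w^TX=1$. Otherwise, $X=0$.
3. The eigenvalues of $E[XX^T]$ lie in an interval of the form (6).

*Proof:* For each cloud, put

$$u_j=\frac{Q_jw}{|Q_jw|},\qquad t_j=\frac{1-w^Ty_j}{\sqrt{s_j}\,|Q_jw|}.$$

Call $j$ admissible if $|Q_jw|^2/(1-\delta^2)\in[1-\epsilon,1+\epsilon]$, $|t_j|\le c_1\sqrt n$, and $(u_j,t_j)$ avoids the exceptional set of Lemma 2.

For fixed $j$, each condition fails with exponentially small probability in $w$. For the second, note that $w^Ty_j$ is centered Gaussian with variance at most 2 and that the scale $s_j$ is bounded below by a constant. For the third, $u_j$ is uniform. Given $w/|w|$, the variable $t_j$ is an affine function of $1/|w|$ with slope at least one, so its density is $O(\sqrt N)$. Markov's inequality now gives property 1 outside an exponentially small set of $w$. Add to this set the event $|w|>2$ and the exceptional set of Lemma 4 for $(G,Q_j)$.

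For admissible $j$, draw $\xi$ from the normalized restriction of $p_j$ to $u_j^T\xi=t_j$, and let $X=y_j+\sqrt{s_j}\,\xi$. This gives property 2. With $\Delta=G-y_j$ and $\zeta=\sqrt{s_j}(\xi-t_ju_j)$,

$$X-\widehat X=-\Delta+(w^T\Delta)\frac{Q_jw}{|Q_jw|^2}+(1-w^TG)\left(\frac1{|Q_jw|^2}-\frac1{1-\delta^2}\right)Q_jw+\zeta.$$

Take the inner product with a unit vector $\theta$ and restrict to admissible $j$. The first three terms have $L^2$ norm at most $C_0\sqrt\epsilon$, by Lemma 3 and admissibility. By (5), the second moment of the last term is at most

$$C_0\epsilon\,E(1-w^Ty_j)^2+C_1s_0\le C_0\epsilon.$$

The inadmissible indices contribute an exponentially small amount, because $\|\theta^T\widehat X\|_4\le C_0$. Hence $\|\theta^T(X-\widehat X)\|_2\le C_0\sqrt\epsilon$, and property 3 follows from Lemma 4. ■

### C. Analysis: Exponentially Many Iterations

*Proof of Theorem 2:* Multiplying the inputs by a constant and dividing $W_{\rm opt}$ by it preserves the class of algorithms and (3). Since $\kappa>\kappa_P$, we may therefore assume

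$$\alpha<\frac1{1+P^{-1/2}},\qquad\beta>\frac1{1-P^{-1/2}}.$$

Choose $\epsilon$ so that the interval of Lemma 5, widened by $2\epsilon$ at each end, lies in $[\alpha,\beta]$ for large $N$. Let $T=\lceil e^{c'N}\rceil$, where $c'>0$ is sufficiently small.

Generate records as follows. At time $k<T$, the earlier records fix a rule. Draw an index $j_k$ from its family of clouds, and append the record of that cloud. This process has finitely many paths, does not involve $w$, and determines $W_0,\ldots,W_T$.

Draw $w$ independently. Let $\mathcal E$ be the event that $w$ is exceptional for none of the $T$ rules encountered, every $j_k$ is admissible, and $|W_k^Tw|\le\eta|W_k||w|$ for all $k\le T$. By Lemma 5 and the usual bound for spherical caps,

$$\Pr(\mathcal E)\ge1-2Te^{-cN}-2(T+1)e^{-\eta^2N/2}\ge\tfrac34.$$

Fix $w\ne0$ with $\Pr(\mathcal E\mid w)\ge3/4$, and set $W_{\rm opt}=w$.

Given $j_k$, draw $X_k$ as in Lemma 5. If $w$ is exceptional for the current rule, put $X_k=0$. Let $R_k$ be the conditional expectation of $X_kX_k^T$ given all draws before time $k$. The martingale differences $D_k=X_kX_k^T-R_k$ satisfy

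$$\|D_k\|\le2N,\qquad E[D_k^2\mid\text{past}]\preceq2N\beta I.$$

We use the matrix Freedman inequality [19]. If symmetric $N\times N$ martingale differences have norm at most $b$, and the sum of their conditional second moments has norm at most $\sigma^2$, then

$$\Pr\Big(\big\|\textstyle\sum D_k\big\|\ge x\Big)\le2N\exp\left(-\frac{x^2/2}{\sigma^2+bx/3}\right).$$

For an interval of at most $K$ iterations and $x=\epsilon K$, the right side is at most $2Ne^{-cK/N}\le2Ne^{-cN}$. There are at most $T^2$ such intervals in $[0,T)$. Hence some realization satisfies both $\mathcal E$ and $\|\sum D_k\|\le\epsilon K$ on all of them.

For $k\ge T$, continue this realization by cycling through the coordinate vectors multiplied by $\sqrt N$, and put $R_k=I$. On any stretch of the continuation, $\|\sum(X_kX_k^T-I)\|\le N\le\epsilon K$. Every window average of $X_kX_k^T$ is therefore within $2\epsilon$ of the corresponding average of the $R_k$. This proves (1).

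On $\mathcal E$, we have $w^TX_k=1$, and $X_k$ lies in cloud $j_k$, for all $k<T$. By induction, the algorithm run on this signal produces exactly the records generated above. Thus (3) holds. ■

## IV. Discussion and Examples

The exponential order in Theorem 2 cannot be increased when $K$ is polynomial in $N$.

*Result 1 (Exhaustive Search):* For every $\kappa$, some deterministic $(1,1)$ algorithm halves $|V_k|$ every $K[(1+4\kappa)^N+1]$ iterations on every signal in $\mathcal S(\alpha,\beta,K)$.

*Proof:* Recording $z^TX_k$ for one window gives the mean squared error $J(z)$ of a candidate $z$. By (1),

$$\alpha|z-W_{\rm opt}|^2\le J(z)\le\beta|z-W_{\rm opt}|^2.$$

Measure $J(W)$ for the current vector $W$, whose error is $V$. The radius $R=\sqrt{J(W)/\alpha}$ satisfies $|V|\le R\le\sqrt\kappa|V|$. If $R>0$, test an $R/(2\kappa)$-net of the ball of radius $R$ about $W$. At most $(1+4\kappa)^N$ points are needed. The point with the smallest measured $J$ has error at most $\sqrt\kappa R/(2\kappa)\le|V|/2$. ■

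Fix an integer $P\ge2$ and a spread $\kappa$, let $N\to\infty$ through multiples of $P$, and take $K=N^2$. Starting from $W_0=0$, the worst-case number of iterations needed to halve the root mean-square coefficient error is as follows.

| Algorithm | $\kappa<\kappa_P$ | $\kappa>\kappa_P$ |
|---|---|---|
| Best deterministic $(N/P+1,2^N)$ algorithm | $O(N^2\log N)$ | $e^{\Theta(N)}$ |
| SPU-LMS | $O(N^2\log N)$ | $O(N^2\log N)$ |

Two features of the model are essential. First, the budget applies to every snapshot. An average budget could be met by alternating windows of full LMS with idle periods. Methods that update $N$ real accumulators at every iteration, such as error feedback [18], also fall outside the model. Second, the inputs are array snapshots. For a tapped delay line, recording the newest entry at each iteration preserves the whole signal, so Theorem 2 has no counterpart in this model.

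### A. Examples

*Example 1:* Theorem 2 covers the sequential, max, selective block, and set-membership algorithms that update at most $N/P$ coefficients. The step size may depend arbitrarily on the errors and on the selected entries. It may also depend on the full input energy rounded to $O(N)$ bits. The thresholds are modest:

$$\kappa_2=3+2\sqrt2\approx5.83,\qquad\kappa_4=3,\qquad\kappa_{16}=5/3.$$

Thus the failures observed in [13] reflect an obstruction that is present, for large arrays, even when the signals are well conditioned.

*Example 2:* Suppose that each state of a deterministic algorithm has at most $e^{\rho N}$ possible successors. This is a $(0,e^{\rho N})$ algorithm, so Theorem 2 applies with every $P$. It can therefore be stalled at every fixed spread $\kappa>1$. The same holds for the signed regressor algorithm, which is a $(1,3^N)$ algorithm.

*Example 3:* Suppose that an algorithm draws one of $J<P$ seeds and then runs a deterministic $(N/P+1,e^{\rho N})$ algorithm. Running all seeds together gives a $(JN/P+J,e^{J\rho N})$ algorithm. Apply the proof of Theorem 2 with $P/J$, including all $J$ coefficient sequences in the event $\mathcal E$. For $\kappa>\kappa_{P/J}$, a single signal stalls every seed. Polynomial-time convergence at all spreads therefore requires at least $\log_2P$ random bits.

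## V. Conclusion and Future Work

For noise-free array data and a fixed budget per snapshot, deterministic partial updating has a sharp threshold at the spread $\kappa_P$. Below it, a held sequential schedule suffices. Above it, for large $N$ and $K\ge N^2$, no deterministic rule in the class avoids exponential delay, while the random schedule of Godavarti and Hero converges in polynomial time when $K$ is polynomial in $N$.

The behavior at $\kappa=\kappa_P$, the best exponent $c$, and the case of windows proportional to $N$ are not determined here. The constants in the proof have not been optimized, and it gives no useful numerical bound for small arrays.

## Appendix I: Proofs of Lemmas 1 and 3

*Proof of Lemma 1:* Define

$$\Phi_s(y)=\gamma_n\{\xi:y+\sqrt s\,\xi\in A\},\qquad m(s)=\max_y\Phi_s(y).$$

The maximum exists because $A$ is bounded. By the semigroup property, $m$ is nonincreasing, so $e^{-rn}\le m(s)\le1$ for $s\le1$. Among the first $\lceil8r/\epsilon^2\rceil$ scales $s_0(1-\epsilon)^i$, some $s$ therefore satisfies

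$$m((1-\epsilon)s)\le e^{\epsilon^2n/8}m(s).$$

Let $y$ maximize $\Phi_s$, and let $\xi$ be standard Gaussian conditioned on $y+\sqrt s\,\xi\in A$. Then

$$Ee^{\theta^T\xi}=e^{|\theta|^2/2}\frac{\Phi_s(y+\sqrt s\,\theta)}{m(s)}\le e^{|\theta|^2/2}.$$

In particular, $E\xi=0$, so $y$ lies in the closed convex hull of $A$. For $b>0$, we also have

$$b^{-n/2}Ee^{(1-1/b)|\xi|^2/2}=\frac{\Phi_{bs}(y)}{m(s)}\le\frac{m(bs)}{m(s)}.$$

Markov's inequality with $b=1-\epsilon$ and $b=1+\epsilon$ gives

$$\Pr(|\xi|^2\le(1-\epsilon)n)\le e^{-\epsilon^2n/8},\qquad\Pr(|\xi|^2\ge(1+\epsilon)n)\le\big((1+\epsilon)e^{-\epsilon}\big)^{n/2}.$$

The shell thus has probability at least $1/2$. Conditioning on it gives a density that satisfies (4) and is at most $2e^{rn}(2\pi)^{-n/2}\le e^{rn}$. ■

Averaging (4) at $x\theta$ over $x\sim\mathcal N(0,1/2)$ shows that every regular density satisfies

$$Ee^{(\theta^T\xi)^2/4}\le3\qquad\text{for all unit }\theta. \tag{7}$$

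By Jensen's inequality, $E(\theta^T\xi)^2\le5$.

*Proof of Lemma 3:* Let $\mathbb B=\{x:|x|^2\le2N\}$. Every Borel set $A\subset\mathbb B$ with $\gamma_N(A)\ge e^{-N}$ contains a cloud. Indeed, the part of $A$ with some label has measure at least $e^{-(\rho+1)N}\ge e^{-rn}$. Let $\Pi$ be the projection of that label. By Fubini's theorem, this part has $\gamma_n$ measure at least $e^{-rn}$ in some fiber $\{x:\Pi x=a\}$. Apply Lemma 1 in that fiber, with $Q=I-\Pi$.

Let $\bar\gamma$ be $\gamma_N$ conditioned on $\mathbb B$. For a 1-Lipschitz function $f$ on $\mathbb B$, the set $\{f\ge\int f\,d\bar\gamma-1/N\}$ has $\bar\gamma$ measure at least $1/(1+N\operatorname{diam}\mathbb B)$. It therefore contains a cloud.

The 1-Lipschitz functions with $f(0)=0$ form a compact convex set in the supremum norm. Choose one such cloud for each member of a finite $1/N$-net of this set. By the minimax theorem, some mixture $\pi$ of the laws of these clouds satisfies

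$$\int f\,d\bar\gamma-\int f\,d\pi\le3/N$$

for all 1-Lipschitz $f$. Kantorovich–Rubinstein duality gives a coupling of $\pi$ and $\bar\gamma$ with mean distance at most $3/N$, and hence with mean squared distance $O(N^{-1/2})$. The measures $\bar\gamma$ and $\gamma_N$ can also be coupled with mean squared distance $o(1)$. We obtain

$$E\big|G-y_j-\sqrt{s_j}\,\xi\big|^2=o(1),$$

where $\xi$ has density $p_j$ given $j$. The lemma follows from $E(\sqrt{s_j}\,\theta^T\xi)^2\le5s_0$. ■

## Appendix II: Hyperplane Sections

We prove Lemma 2. Constants in this appendix depend only on $\epsilon$ and $r$, and $E_p$ denotes expectation over $\xi$ with density $p$.

### A. Smoothness of Projections

Let $m=\lceil1/\epsilon\rceil$ and $q=n/(m+2)$. Let $\mathcal U$ be an $\epsilon$-net of the unit sphere with at most $(3/\epsilon)^n$ points. Let $\mathcal H$ consist of the constant 1 and the functions $\theta^T\xi$ and $e^{(\theta^T\xi)^2/4}$ for $\theta\in\mathcal U$. Define

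$$\Gamma(z)=\int_{\mathbb R}(1+|\lambda|)^m\max_{\varphi\in\mathcal H}\left|E_p\big[\varphi(\xi)e^{i\lambda z^T\xi}\big]\right|d\lambda.$$

We claim that

$$\|\Gamma(z)\|_q\le C\qquad\text{if }z\sim\mathcal N(0,vI/n),\quad\tfrac12\le v\le1. \tag{8}$$

Write $\widehat f(x)=\int f(\xi)e^{ix^T\xi}d\xi$. For $q\ge2$ and $q'=q/(q-1)$, the sharp Hausdorff–Young inequality [3] states that

$$\|\widehat f\|_{L^q}\le(2\pi)^{n/q}\big((q')^{1/q'}q^{-1/q}\big)^{n/2}\|f\|_{L^{q'}}.$$

Since $(q')^{q-1}\le e$, it implies

$$\int|\widehat f|^q\le(2\pi)^n(e/q)^{n/2}\|f\|_{L^1}^{q-1}\|f\|_{L^\infty}.$$

For $f=\varphi p$, we have $\|f\|_{L^1}\le3$ by (7), and $\|f\|_{L^\infty}\le e^{(r+1)n}$. The density of $\lambda z$ is at most $(n/(\pi\lambda^2))^{n/2}$. Since $n/q=m+2$, these bounds and $|\widehat f|\le3$ give

$$\|\widehat f(\lambda z)\|_q\le C(1+|\lambda|)^{-m-2}.$$

The maximum over $\mathcal H$ costs a factor $|\mathcal H|^{1/q}\le C$. Minkowski's inequality now proves (8).

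When $\Gamma(z)<\infty$, Fourier inversion shows that $z^T\xi$ has a continuous density $f_z$ with Lipschitz constant at most $\Gamma(z)$. Differentiating the characteristic function along a segment, and using the linear members of $\mathcal H$, also gives, for two such vectors,

$$|f_z(t)-f_{z'}(t)|\le|z-z'|\int_0^1\Gamma\big(z'+x(z-z')\big)\,dx. \tag{9}$$

### B. Lower Bound on the Density

Fix $t$ and put

$$h=h(t)=(1+12\epsilon)t^2/2+h_0,$$

where $h_0\ge2$ is a constant chosen below. For $|t|\le c\sqrt n$, we have $h\le\epsilon n/40$.

Let $B_v$, $0\le v\le1$, be Brownian motion with covariance $vI/n$. Let $\phi_\sigma$ be the centered Gaussian density of variance $\sigma$, and put $a=1-2\epsilon$. Define

$$F_v=E_p\,\phi_{a(1-v)}(B_v^T\xi-t),\qquad H_v=-\ln F_v.$$

The variance of the kernel is slightly less than the remaining variance of $B_1^T\xi$. This produces a drift that opposes large values of $H_v$.

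Let $\langle\cdot\rangle$ denote expectation under $p$ reweighted by $\phi_{a(1-v)}(B_v^T\xi-t)/F_v$, and put $\psi=(t-B_v^T\xi)/(a(1-v))$. Itô's formula gives

$$\frac{dF_v}{F_v}=\frac12\left\langle\left(\frac{|\xi|^2}n-a\right)\left(\psi^2-\frac1{a(1-v)}\right)\right\rangle dv+\langle\psi\xi\rangle^TdB_v.$$

Let $U_v=-\int_0^v\langle\psi\xi\rangle^TdB$, with quadratic variation $d[U]_v=|\langle\psi\xi\rangle|^2dv/n$. Since $\epsilon\le|\xi|^2/n-a\le3\epsilon$,

$$dH_v\le\frac{3\epsilon\,dv}{2a(1-v)}-\frac\epsilon2\langle\psi^2\rangle dv+\frac12d[U]_v+dU_v. \tag{10}$$

Our choice of $h$ ensures $H_0\le t^2/(2a)+1\le(1-8\epsilon)h$. Stop the process at $v_*=1-e^{-4h}$, or earlier if $H_v$ reaches $h$. Until then, the reweighting factor is at most $e^{3h}$. By (7) and Jensen's inequality,

$$\langle(\theta^T\xi)^2\rangle\le4(3h+\ln3)\le20h$$

for all unit $\theta$. The Cauchy–Schwarz inequality gives $|\langle\psi\xi\rangle|^2\le20h\langle\psi^2\rangle$. With $\nu=\epsilon n/(40h)\ge1$, integration of (10) yields

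$$H_v\le H_0+7\epsilon h+U_v-\frac\nu2[U]_v.$$

Thus $H_v$ can reach $h$ only if $U_v-\frac\nu2[U]_v$ reaches $\epsilon h$. The process $\exp(\nu U_v-\nu^2[U]_v/2)$ is a nonnegative supermartingale, so this has probability at most $e^{-\nu\epsilon h}$. Consequently,

$$\Pr\big(F_{v_*}<e^{-h}\big)\le e^{-\epsilon^2n/40}. \tag{11}$$

Next, $F_{v_*}$ is the value at $t$ of $f_{B_{v_*}}$ smoothed at a scale of at most $e^{-2h}$. Also, $|B_1-B_{v_*}|\le2e^{-2h}$ except with probability $e^{-cn}$. Each point of the segment from $B_{v_*}$ to $B_1$ has a law covered by (8). By (9), Minkowski's inequality, and Markov's inequality with exponent $q$,

$$\Gamma(B_1)\le C,\qquad|f_{B_1}(t)-F_{v_*}|\le Ce^{-2h}$$

except with probability $e^{-cn}$. Here $C$ does not depend on $h_0$. Choose $h_0$ so that $Ce^{-h_0}\le1/2$. Together with (11), this gives $f_{B_1}(t)\ge e^{-h(t)}/2$ except with probability $e^{-cn}$.

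Integrate the failure probability over $t$. Since $\Pr(1/2\le|B_1|\le1)\ge1/3$, an exponentially small bound remains valid conditionally on $|B_1|=R$, for some $R\in[1/2,1]$. For unit $u$, we have $f_u(t)=Rf_{Ru}(Rt)$ and $\Gamma(u)\le\Gamma(Ru)$. Therefore

$$\Gamma(u)\le C,\qquad f_u(t)\ge\tfrac14e^{-h(t)} \tag{12}$$

for all pairs with $|t|\le c\sqrt n$, outside a Borel set of measure $e^{-cn}$.

### C. Second Moments on a Section

For $\varphi\in\mathcal H$, let $f_u^\varphi$ be the continuous density of the image of $\varphi p$ under $\xi\mapsto u^T\xi$. By Fubini's theorem, $f_u^\varphi(t)$ equals the integral of $\varphi p$ over the hyperplane for almost every $t$. Discard the null set of pairs for which this fails, and fix a remaining pair satisfying (12). The section then has positive finite mass.

Take $\theta\in\mathcal U$ with $|\theta^Tu|\le\epsilon$, and let $\varphi=e^{(\theta^T\xi)^2/4}$. Averaging (4) at $x\theta+tu$ over $x\sim\mathcal N(0,1/2)$ gives

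$$E_p\big[\varphi\,e^{tu^T\xi}\big]\le3e^{(1+\epsilon)t^2/2}.$$

The $m$th derivative of $f_u^\varphi$ is bounded by $\Gamma(u)$. Choose a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\ldots,m-1$. Smoothing with this kernel at scale $b=e^{-h/m}$ and using Taylor's theorem gives

$$\begin{aligned}f_u^\varphi(t)&\le\frac CbE_p\big[\varphi\,\mathbf 1\{|u^T\xi-t|\le b\}\big]+Cb^m\\&\le Ce^{\epsilon h}e^{b|t|}e^{-(1-\epsilon)t^2/2}+Ce^{-h}.\end{aligned}$$

Since $b|t|\le C$, (12) implies $f_u^\varphi(t)/f_u(t)\le Ce^{8\epsilon t^2}$. By Jensen's inequality, $E(\theta^T\xi)^2\le32\epsilon t^2+C$ on the section.

Finally, let $\sigma$ be the supremum of $\|\theta^T\xi\|_2$ on the section over all unit $\theta\perp u$. Approximating such a $\theta$ by a point of $\mathcal U$ gives

$$\sigma\le\sqrt{32\epsilon t^2+C}+\epsilon|t|+\epsilon\sigma,$$

which proves (5). ■

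## Appendix III: Proof of Lemma 4

Put

$$Z=\frac Q{1-\delta^2}-I,\qquad\omega^2=\frac{\delta^2}{1-\delta^2}.$$

Then $\operatorname{tr}Z=0$, $\operatorname{tr}Z^2=N\omega^2$, $\|Z\|\le C_0$, and

$$\widehat X=G+(1-w^TG)(w+Zw).$$

### A. Reduction to Boundedly Many Classes

Give the symmetric matrices the inner product $(A,B)=\operatorname{tr}(AB)/N$, in which $Z$ has norm $\omega$. Let $\tau=\epsilon^2$. The second-moment operator of $Z$ has at most $\omega^2/\tau^2$ eigenvalues above $\tau^2$. Partition the ball of radius $\omega$ in their eigenspace into cells of diameter at most $\tau$. The cell containing the projection of $Z$ is its *class*. The number of classes is bounded independently of $N$.

Let $\bar Z=E[Z\mid\text{class}]$ and $D=Z-\bar Z$. Splitting $A$ into its components in this eigenspace and in its orthogonal complement gives $E(A,D)^2\le4\tau^2(A,A)$. For an independent copy $D'$, it follows that $E(D,D')^2\le4\tau^2\omega^2$.

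Define $\Psi(w)=\sup_{|\theta|=1}\|\theta^TDw\|_2$. Bounding a spectral norm by a Frobenius norm gives

$$\Psi(w)^4\le E(w^TDD'w)^2.$$

The mean of the right side over $w$ is at most $4\tau^2\omega^2+C_0/N$. Since $\Psi$ is $C_0$-Lipschitz, Gaussian concentration gives $\Psi(w)\le C_0\epsilon$ and $|w|\le2$ except with probability $e^{-cN}$. On this event, $|\theta^TDw|\le C_0$, so

$$\|(1-w^TG)\,\theta^TDw\|_2\le\|1-w^TG\|_4\,\|\theta^TDw\|_4\le C_0\sqrt\epsilon.$$

It suffices, therefore, to treat the vector $\bar X$ obtained by replacing $Z$ with $\bar Z$.

### B. Bounds on the Quadratic Form

Let $\mathbf 1_i$ be the indicator of class $i$, and let $z_i$ be the value of $\bar Zw$ on that class. Define

$$m_i=E[G\mathbf 1_i],\qquad S_i=E[(GG^T-I)\mathbf 1_i].$$

By Bessel's inequality, $|m_i|\le1$, and $S_i$ has Frobenius norm at most $\sqrt2$. Each value of $\bar Z$ has trace zero and satisfies $(\bar Z,\bar Z)\le\omega^2$. For any fixed $\epsilon'>0$, concentration of Gaussian linear and quadratic forms shows that all the quantities

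$$\big||w|^2-1\big|,\quad|m_i^Tw|,\quad|m_i^Tz_j|,\quad|w^Tz_i|,\quad|S_iw|,\quad(|z_i|-\omega)_+ \tag{13}$$

are at most $\epsilon'$, except with probability $e^{-cN}$. Below, $\approx$ and $\lesssim$ allow additive errors $C\epsilon'$, uniformly over unit $\theta$, with $C$ independent of $\epsilon'$.

Put

$$b=\theta^T\bar Zw,\qquad x^2=Eb^2,\qquad A=\theta^Tw+\big(\theta-(\theta^Tw)w\big)^TG.$$

Then $\theta^T\bar X=A+(1-w^TG)b$. Since $b$ is bounded and constant on each class, (13) gives

$$EA^2\approx1,\qquad E[(1-w^TG)^2b^2]\approx2x^2,\qquad E[A\,b\,w^TG]\approx0.$$

Define $v_1=wEb+E[bG]$ and $v_2=E[b\bar Zw]$. We have $E[Ab]\approx\theta^Tv_1$, and hence

$$E(\theta^T\bar X)^2\approx1+2\theta^Tv_1+2x^2. \tag{14}$$

Bessel's inequality and (13) also give

$$|v_1|^2\lesssim x^2,\qquad|v_2|^2\lesssim\omega^2x^2,\qquad v_1^Tv_2\approx0,\qquad\theta^Tv_2=x^2.$$

It follows that $\theta^Tv_1\approx(\theta-v_2/\omega^2)^Tv_1$ and $|\theta-v_2/\omega^2|^2\lesssim1-x^2/\omega^2$. Thus, for $\lambda=(1\pm\delta)/\delta$,

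$$2|\theta^Tv_1|\les\,\lambda x^2+\lambda^{-1}\left(1-\frac{x^2}{\omega^2}\right)+C\epsilon'.$$

Insert this in (14), with $\lambda=(1-\delta)/\delta$ for the upper bound and $\lambda=(1+\delta)/\delta$ for the lower bound. In each case the coefficient of $x^2$ vanishes, leaving

$$\frac1{1+\delta}\lesssim E(\theta^T\bar X)^2\lesssim\frac1{1-\delta}.$$

Choosing $\epsilon'$ with $C\epsilon'\le\sqrt\epsilon$ completes the proof. ■
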